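# Dimension-Free Equivalence of Constrained and Penalized Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel regression can be regularized by a constraint or by a penalty. The two methods are interchangeable on any given sample, but the conversion between their parameters depends on that sample. When both parameters are fixed in advance they give different estimators, and we ask how far apart these are. Error bounds for each depend on the effective dimension of the data. We show that the distance between them can be bounded without it. For every bounded kernel, every data distribution, every smooth and strongly convex loss with bounded derivative, and any $k$ convex regularizers on a bounded convex set, each constrained estimator is within empirical squared distance $O(k/n)$ of a penalized one, and conversely. The proof rests on an isoperimetric inequality for empirical minimizers: any fixed set that contains the minimizer with probability one half contains an $O(1/n)$-approximate minimizer with high probability. We also give lower bounds. In particular, for one regularizer on a uniformly bounded class of dimension $d$, the worst case squared distance has order $\sqrt d/n$.

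## 1 Introduction

Kernel methods work in very large function spaces, and they generalize because they are regularized. One may minimize the empirical risk subject to a bound on a regularizer, or add a multiple of the regularizer to the empirical risk. Zhang (2005) bounds the excess risk of the first method by $O(d_n/n)$, where $d_n$ is an effective dimension that can be as large as $\sqrt n$. He points out that the two methods are equivalent computationally, yet need separate analyses, because each analysis treats its own parameter as independent of the sample.

This paper asks how much of the effective dimension survives in the difference between the two estimators. Comparing both with a common population minimizer gives squared distance $O(d_n/n)$. We show that, with suitably paired parameters, the right order is $1/n$. The two estimators therefore make nearly the same error on nearly every sample. No model for the labels is needed, and no regularity of the input distribution.

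The equivalence on a fixed sample is classical; see Oneto et al. (2016). Li et al. (2015) note that it does not transfer statistical guarantees, and Vaškevičius and Zhivotovskiy (2023) analyze the two estimators by different methods. The quantitative comparisons we know of concern sequence models. For Gaussian noise of vanishing variance, Oymak and Hassibi (2016) compare the two risks using an estimate of Amelunxen et al. (2014); related estimates are in Foygel and Mackey (2014) and Daei et al. (2019). Shang (2026) approximates constrained least squares by a regularized surrogate, up to an error of smaller order than the risk, assuming a Poincaré inequality for the noise. These arguments do not cover an arbitrary random design.

Our main tool belongs to a second line of work, on the concentration of empirical minimizers. Chatterjee (2014) proved that the error of constrained least squares concentrates under Gaussian noise. In that model the estimator is a Lipschitz function of a Gaussian vector, so the error fluctuates by $O(1/\sqrt n)$ (van de Geer and Wainwright, 2017). Kur et al. (2023) and Cheng and Montanari (2024) obtain precise results under concentration assumptions on the noise or the features. For bounded data, Boucheron and Massart (2011) treat the minimal value of the empirical risk. Saumard (2012) treats the error in $d$-dimensional linear models with localized bases, with relative deviations no smaller than $(\ln n/d)^{1/4}$.

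We obtain fluctuations $O(\sqrt{\ln n/n})$ for every $L_2$-Lipschitz functional of the estimator, over any bounded convex subset of the feature space. When the squared error has order $d_n/n$, this is a relative deviation of order $(\ln n/d_n)^{1/2}$.

The proof borrows several ideas. The Herbst argument for self-bounding functions is described in Boucheron et al. (2013). Neyman (2013) bounds the variation of a martingale of measures by an entropy. Gaussian perturbation of a predictor comes from PAC-Bayes theory (Langford and Shawe-Taylor, 2002), and Asadi et al. (2018) sum information bounds over scales. The new step is an entropy inequality for the *difference* of two minimal values, whose leading term involves only the difference of the two minimizers.

Section 2 sets up the two formulations. Section 3 computes two simple cases that suggest the form of the bound. Section 4 proves the main results. Section 5 gives applications and a lower bound, and Section 6 concludes.

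## 2 Two Formulations of Kernel Regression

Let $H$ be the separable reproducing kernel Hilbert space of a measurable kernel $K$. We write $p(x)=p\cdot\psi_x$ and assume that $\|\psi_x\|_H\le M_H$. The sample $S=(z_1,\dots,z_n)$ consists of independent points $z_i=(x_i,y_i)$, and its law is $P$. The points need not be identically distributed, so fixed designs are included. Whenever the population expectation $E_x$ appears, we assume that they are identically distributed. The empirical expectation is $\hat E$.

Fix a nonempty closed convex set $C\subset H$ of diameter at most $R$. Let $\hat L(p)=\hat E\phi(p(x),y)$. We assume that the derivatives of the loss in its first variable satisfy

$$0<c_l\le \phi_1''(u,y)/2\le c_u,\qquad |\phi_1'(p(x),y)|\le B\quad(\forall p\in C,\ \forall x,y).\tag{1}$$

The first condition is that of Zhang (2005). Since $C$ is bounded, the second follows from his bound on the derivative at one predictor.

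Let $r=(r_1,\dots,r_k)$, where each $r_m:C\to\mathbb R$ is convex and lower semicontinuous. Inequalities between vectors are coordinatewise. For sample-independent $c\in\mathbb R^k$ and $\lambda\in[0,\infty)^k$, we compare

$$\hat p^{\,c}\in\arg\min\{\hat L(p):p\in C,\ r(p)\le c\}\tag{2}$$

with

$$\hat p_\lambda\in\arg\min_{p\in C}\hat J_\lambda(p),\qquad \hat J_\lambda=\hat L+\lambda\cdot r.\tag{3}$$

We call $c$ *strictly feasible* if $r(p)<c$ for some $p\in C$. Minimizers exist by weak compactness. When minimizers or Lagrange multipliers are not unique, any measurable choice may be used. For ridge regression we remove the ambient set $C$ in Section 5.1.

Two elementary facts will be used. If $a$ is convex, then so is $p\mapsto\hat L(p)+a(p)-c_l\hat Ep^2$. Hence a minimizer $\hat p$ of $\hat L+a$ over $C$ satisfies

$$c_l\hat E(q-\hat p)^2\le(\hat L+a)(q)-(\hat L+a)(\hat p)\qquad(\forall q\in C).\tag{4}$$

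When $a=\lambda\|\cdot\|_H^2$, we may add $\lambda\|q-\hat p\|_H^2$ to the left side. Also, if $p$ minimizes $\hat J_\lambda$ and $p'$ minimizes $\hat J_{\lambda'}$, adding the two optimality inequalities gives

$$(\lambda-\lambda')\cdot(r(p)-r(p'))\le0.\tag{5}$$

Our bounds are expressed through

$$\epsilon(t)=\frac1n\left[\frac{10B^2}{c_l}\,t+23\,BM_HR\,\log_2\!\Big(\frac{8c_u}{c_l}\Big)\sqrt t\right].\tag{6}$$

Theorem 4.2 shows that every $\lambda$ can be paired with some $c$, and every strictly feasible $c$ with some $\lambda$, so that $c_l\hat E(\hat p^{\,c}-\hat p_\lambda)^2\le\epsilon(t+2k)$ with probability at least $1-e^{-t}$. The spectrum of the kernel does not enter.

## 3 Two sources of discrepancy in signal reconstruction

Both terms of (6) can be seen in fixed design problems. In this section the loss is least squares, the labels are independent random signs, and $K(x,x')$ is one if $x=x'$ and zero otherwise.

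First take $k$ design points, each repeated $n/k$ times, with label means $\bar y_m$. Let $C=[-\theta,\theta]^k$, $r_m(p)=p_m$ and $\lambda_m=\theta/k$. With probability tending to one as $n\to\infty$, the $m$-th coordinates of the two estimators are $\bar y_m-\theta/2$ and $\min(\bar y_m,c_m)$. An active constraint freezes a coordinate that the penalty leaves free to fluctuate. Whatever $c$ is, $n\hat E(\hat p^{\,c}-\hat p_\lambda)^2$ is asymptotically at least $\chi^2_k$ in distribution. A term of order $(t+k)/n$ is thus needed, however small the fixed diameter is.

Next take distinct design points, no penalty, and $C=[-1,1]^d\times\{0\}^{n-d}$, so that $R=2\sqrt d$. The minimizer reproduces the first $d$ labels. The set $\mathcal A$ of vertices with nonpositive coordinate sum contains it with probability at least $1/2$. However,

$$n\Big[\min_{\mathcal A}\hat L-\min_C\hat L\Big]\ge2\Big(\sum_{i\le d}y_i\Big)_+ ,$$

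and for large $d$ and $t\ge 1$ the upper $e^{-t}$-quantile of the right side has order $R\sqrt t$. This second effect comes from the discreteness of the data. We shall show that these two effects account for the worst case.

## 4 Fluctuations of Kernel Learning

Throughout this section, let

$$\rho=B/c_l,\qquad\omega=B^2/c_l,\qquad\gamma=c_u/c_l,\qquad\kappa=5BM_HR\log_2(8\gamma).$$

By (1), each interval $\{p(x):p\in C\}$ has length at most $\rho$. Subtracting a function of $z$ from the loss, which changes neither minimizers nor differences of minimal values, we obtain a loss $\ell(p,z)$ with $|\ell|\le\omega/2$ on $C$.

Write $\ell(p,z)=f_z(p(x))$. Extend $f_z$ to the real line by letting its derivative go linearly to zero over a length $\rho$ on each side of the interval, and stay zero afterwards. Then

$$|f_z|\le\omega,\qquad|f_z'|\le B,\qquad f_z'\text{ is }2c_u\text{-Lipschitz}.\tag{7}$$

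### 4.1 Variation of conditional laws

We reveal the sample one point at a time and follow the conditional law of a pair of estimators. The next lemma shows that smooth functions of their predictions see only a bounded quadratic variation, whatever the sample size and the dimension. We write $\operatorname{osc}f=\sup f-\inf f$.

**Definition 4.1** *Let $\mathcal F$ be the class of continuously differentiable $f:\mathbb R^2\to\mathbb R$ such that $\operatorname{osc}f\le4\rho$, and each partial derivative is bounded by $1$ and is $(3\gamma/\rho)$-Lipschitz in its own variable.*

**Lemma 4.1** *Let $Q$ have a positive bounded density with respect to $P$. Let $(q,p)\in C\times C$ be a measurable function of $S$, and let $\mu_i$ be its conditional law under $Q$ given $z_1,\dots,z_i$. There are functions $\Delta_i(z_1,\dots,z_i)$ such that, for all $f\in\mathcal F$ and all $x,x'$,*

$$\Big|\int f(q(x),p(x'))\,d(\mu_i-\mu_{i-1})\Big|\le\Delta_i,\qquad\text{and}\qquad B^2\sum_{i=1}^nE_Q\Delta_i^2\le\kappa^2.$$

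**Proof** Fix an orthonormal basis of $H\oplus H$ and a point $v_0\in C\times C$. For $\sigma>0$, let $N_v$ be the law of the coordinates of $v$ after adding independent $N(0,\sigma^2/M_H^2)$ noise to each. For $v\in C\times C$,

$$\mathrm{KL}(N_v\|N_{v_0})=\frac{M_H^2\|v-v_0\|^2}{2\sigma^2}\le\frac{M_H^2R^2}{\sigma^2}.$$

By convexity the same bound holds for $\nu_i=\int N_v\,d\mu_i(v)$. The densities $d\nu_i/dN_{v_0}$ form a martingale, so

$$E_Q\mathrm{KL}(\nu_i\|\nu_{i-1})=E_Q\mathrm{KL}(\nu_i\|N_{v_0})-E_Q\mathrm{KL}(\nu_{i-1}\|N_{v_0}).$$

Let $\delta_i(\sigma)$ be the total variation distance between $\nu_i$ and $\nu_{i-1}$. Summing over $i$ and using Pinsker's inequality, we get

$$\sum_iE_Q\delta_i(\sigma)^2\le\frac{M_H^2R^2}{2\sigma^2}.\tag{8}$$

Let $T_\sigma$ denote convolution with $N(0,\sigma^2I_2)$. The vectors $(\psi_x,0)$ and $(0,\psi_{x'})$ are orthogonal and have norm at most $M_H$. Pairing a draw from $N_{(q,p)}$ with them (the series converge almost surely) gives $(q(x),p(x'))$ plus independent Gaussian errors of variance at most $\sigma^2$. Further independent noise makes both variances equal to $\sigma^2$. This procedure does not depend on $(q,p)$, so for every bounded $f$,

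$$\Big|\int(T_\sigma f)(q(x),p(x'))\,d(\mu_i-\mu_{i-1})\Big|\le\delta_i(\sigma)\operatorname{osc}f.\tag{9}$$

Now let $f\in\mathcal F$ and $\sigma_j=\rho2^{-j}$. Put $f_0=f$, and $f_j=f-T_{\sqrt3\sigma_j}f$ for $j\ge1$. Since $T_{\sigma_j}T_{\sqrt3\sigma_j}=T_{\sigma_{j-1}}$, the series $\sum_{j\ge0}T_{\sigma_j}f_j$ telescopes and converges uniformly to $f$. Smoothing one variable at a time gives

$$\|f-T_\sigma f\|_\infty\le2\min\Big(\sqrt{2/\pi}\,\sigma,\ \frac{3\gamma\sigma^2}{2\rho}\Big).$$

Thus $\operatorname{osc}f_j\le w_j\sigma_j$, where $w_0=4$ and $w_j=6\min(1,3\gamma2^{-j})$. By (9) we may take $\Delta_i=\sum_jw_j\sigma_j\delta_i(\sigma_j)$. Minkowski's inequality and (8) yield

$$\Big(\sum_iE_Q\Delta_i^2\Big)^{1/2}\le\frac{M_HR}{\sqrt2}\sum_jw_j\le\frac{M_HR}{\sqrt2}\big[10+6\log_2(3\gamma)\big]\le\frac{\kappa}{B}.\qquad\square$$

### 4.2 An entropy inequality for differences of minima

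Replacing one data point moves a minimizer, and over a general set this movement need not be small. The following proof never bounds it for an individual sample. Only the movement of its conditional law appears, and Lemma 4.1 controls that. No convexity is required of the penalties.

**Lemma 4.2** *Let $a_1,a_2:C\to\mathbb R\cup\{\infty\}$ be sample independent. Suppose that the values $U_j=\min_Cn(\hat L+a_j)$ are finite, and are attained at measurable points $q$ for $j=1$ and $p$ for $j=2$. Then $\Gamma=U_1-U_2$ is bounded. If $|\eta|\le1/(10\omega)$ and $dQ/dP\propto e^{\eta\Gamma}$, then*

$$\mathrm{KL}(Q\|P)\le2\eta^2\Big[B^2E_Q\sum_{i=1}^n(q(x_i)-p(x_i))^2+\kappa^2\Big].$$

**Proof** Exchanging $a_1$ and $a_2$ changes the sign of $\Gamma$, so we may assume $\eta>0$. Fix $i$ and $z_1,\dots,z_{i-1}$. Let $S$ and $S'$ agree except in position $i$, where they contain $z=(x,y)$ and $z'=(x',y')$. Denote their minimizers by $(q,p)$ and $(q',p')$. Use $q'$ as a competitor in $U_1(S)$ and $p$ as a competitor in $U_2(S')$. Adding the resulting inequalities gives

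$$\Gamma(S)+\ell(p,z)-\ell(p,z')\le\Gamma(S')+\ell(q',z)-\ell(q',z').\tag{10}$$

In particular, one point changes $\Gamma$ by at most $2\omega$, so $\Gamma$ is bounded.

Let $e^{g(z)}$ be the $P$-average of $e^{\eta\Gamma(S)}$ over $z_{i+1},\dots,z_n$. Let $E_z$ be expectation under $Q$ given the fixed points and $z_i=z$. For the pair $z,z'$, define

$$\Psi(q,p)=\exp\big(\eta\ell(q,z)-\eta\ell(p,z')\big)\in[e^{-0.1},e^{0.1}].$$

Multiply (10) by $\eta$, exponentiate, and average over the last $n-i$ points. The result is

$$e^{g(z)}E_z\Psi(p,p)\le e^{g(z')}E_{z'}\Psi(q,q).$$

Consequently

$$g(z)-g(z')\le e^{0.1}\,|E_{z'}\Psi(q,q)-E_z\Psi(p,p)|.\tag{11}$$

We bound the right side in three steps. With $h_i(z)=E_z|q(x_i)-p(x_i)|$,

$$\begin{aligned}
|E_{z'}\Psi(q,q)-E_{z'}\Psi(q,p)|&\le e^{0.1}\eta B\,h_i(z'),\\
|E_{z'}\Psi(q,p)-E_z\Psi(q,p)|&\le e^{0.2}\eta B\,(\Delta_i(z)+\Delta_i(z')),\\
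|E_z\Psi(q,p)-E_z\Psi(p,p)|&\le e^{0.1}\eta B\,h_i(z).
\end{aligned}$$

The first and third lines use the Lipschitz property of the loss, each at the point that is present in the sample. For the second line, (7) and $\eta B^2\le c_l/10$ show that

$$(u,v)\mapsto\frac{\exp(\eta f_z(u)-\eta f_{z'}(v))}{e^{0.2}\eta B}$$

belongs to $\mathcal F$. We then compare both conditional laws with $\mu_{i-1}$ using Lemma 4.1.

Set $\tau=\eta B(e^{0.2}h_i+e^{0.3}\Delta_i)$. By (11), $g(z)-\tau(z)\le g(z')+\tau(z')$ for all $z,z'$. Hence the constant $m=\sup(g-\tau)$ satisfies $|g-m|\le\tau$.

The conditional law $Q_i$ of $z_i$ has density proportional to $e^g$ with respect to its true law $P_i$. We have $\operatorname{osc}g\le2\eta\omega\le0.2$, and $e^u\le1+u+0.54u^2$ for $|u|\le0.2$. Therefore

$$\mathrm{KL}(Q_i\|P_i)=\ln E_{Q_i}e^{-(g-E_{Q_i}g)}\le0.54\operatorname{Var}_{Q_i}g\le0.54\,E_{Q_i}\tau^2\le2\eta^2B^2E_{Q_i}(h_i^2+\Delta_i^2).$$

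The last step uses the Cauchy-Schwarz inequality and $0.54(e^{0.4}+e^{0.6})<2$. Sum over $i$ by the chain rule for relative entropy. Jensen's inequality for $h_i^2$ and Lemma 4.1 for $\Delta_i^2$ finish the proof. □

### 4.3 Equivalence bounds for kernel regression

Convexity now closes the argument, because by (4) the difference of the minimal values controls the distance between the minimizers.

**Theorem 4.1** *Let $a:C\to\mathbb R$ be convex and lower semicontinuous, and let $\tilde a:C\to\mathbb R\cup\{\infty\}$ be any function with $\tilde a\ge a$. Assume that both are sample independent, and put*

$$\hat G=\inf_C(\hat L+\tilde a)-\min_C(\hat L+a).$$

*If $P(\hat G=0)\ge e^{-s}$, then for every $t>0$, with probability at least $1-e^{-t}$,*

$$\hat G\le\epsilon(t+1.5s).$$

*In particular, suppose that a fixed set $\mathcal A\subset C$, convex or not, contains a minimizer of $\hat L+a$ with probability at least $e^{-s}$. Then the same bound holds for $\inf_{\mathcal A}(\hat L+a)-\min_C(\hat L+a)$.*

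**Proof** Suppose first that $\tilde a$ is finite at only finitely many points. Apply Lemma 4.2 to $\Gamma=n\hat G\ge0$. By (4) and $\tilde a\ge a$, we have $B^2\sum_i(q(x_i)-p(x_i))^2\le\omega\Gamma$.

Let $\Lambda(\eta)=\ln Ee^{\eta\Gamma}$. Since $\mathrm{KL}(Q\|P)=\eta\Lambda'-\Lambda$ and $E_Q\Gamma=\Lambda'$, the lemma gives

$$(\Lambda(\eta)/\eta)'\le2\omega\Lambda'(\eta)+2\kappa^2.$$

The function $\Lambda(\eta)/\eta$ extends smoothly through zero. Integrating over $[-\eta,\eta]$, where $0<\eta\le1/(10\omega)$, we obtain

$$(1-2\omega\eta)\Lambda(\eta)\le-(1+2\omega\eta)\Lambda(-\eta)+4\kappa^2\eta^2.$$

As $\Lambda(-\eta)\le0$, it follows that

$$\Lambda(\eta)\le-1.5\,\Lambda(-\eta)+5\kappa^2\eta^2.\tag{12}$$

For general $\tilde a$, choose points $q_j$ such that the pairs $(q_j,\tilde a(q_j))$ are dense in the finite part of its graph. Restricting $\tilde a$ to the first $j$ points gives uniformly bounded variables that decrease to $\Gamma$. So (12) holds in general.

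The hypothesis implies $\Lambda(-\eta)\ge-s$. Let $T=t+1.5s$. By (12) and Markov's inequality, $\Gamma\le T/\eta+5\kappa^2\eta$ with probability at least $1-e^{-t}$. The choice $1/\eta=10\omega+\kappa\sqrt{5/T}$ makes this at most

$$10\omega T+2\kappa\sqrt{5T}\le n\epsilon(T).$$

For the last statement, take $\tilde a=a$ on $\mathcal A$ and $\tilde a=\infty$ elsewhere. □

We can now answer the question of the introduction.

**Theorem 4.2** *For every $\lambda\in[0,\infty)^k$ there is a sample-independent $c$, and for every strictly feasible $c$ there is a sample-independent $\lambda\in[0,\infty)^k$, such that for every $t>0$, with probability at least $1-e^{-t}$,*

$$c_l\,\hat E(\hat p^{\,c}-\hat p_\lambda)^2\le\hat J_\lambda(\hat p^{\,c})-\hat J_\lambda(\hat p_\lambda)\le\epsilon(t+2k).$$

*If $k=1$, then in the first case $c$ may be any median of $r(\hat p_\lambda)$, and in the second case $\lambda$ may be any median of the Lagrange multiplier of (2).*

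**Proof** The left inequality is (4). Put $\epsilon'=\epsilon(t+1.9k)$, so that $\epsilon'+\omega/n\le\epsilon(t+2k)$. In each direction we apply Theorem 4.1 to $2^k$ gaps, with $s=k\ln2$ and with $t+k\ln2$ in place of $t$. Since $2.5\ln2<1.9$, all these gaps are strictly below $\epsilon'$ with probability at least $1-e^{-t}$. We work on this event. Let $\mathbf 1=(1,\dots,1)$.

*From $\lambda$ to $c$.* Apply Proposition A.1 to the random vector $r(\hat p_\lambda)$. This gives a point $w_0$ and sets $W_j$. Let $c=w_0+\delta\mathbf 1$.

Each set $\{p\in C:r(p)\in W_j\}$ contains $\hat p_\lambda$ with probability at least $2^{-k}$. On our event it therefore contains a point $q_j$ with $\hat J_\lambda(q_j)\le\min\hat J_\lambda+\epsilon'$. There are convex weights $\beta_j$ with

$$c-2\delta\mathbf 1\le\sum_j\beta_jr(q_j)\le c.$$

The point $q=\sum_j\beta_jq_j$ satisfies $r(q)\le c$. Hence $c$ is feasible, and

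$$\hat J_\lambda(\hat p^{\,c})\le\hat L(q)+\lambda\cdot c\le\sum_j\beta_j\hat J_\lambda(q_j)+2\delta\|\lambda\|_1\le\min\hat J_\lambda+\epsilon'+2\delta\|\lambda\|_1.$$

It suffices to choose $\delta$ with $2\delta\|\lambda\|_1\le\omega/n$.

*From $c$ to $\lambda$.* Let $r(p_0)<c$, and consider the concave dual function

$$V(\mu)=\min_C\,[\hat L+\mu\cdot(r-c)].$$

By Slater's condition there is a multiplier $\hat\lambda\ge0$ with $V(\hat\lambda)=\hat L(\hat p^{\,c})$. Testing this minimum at $p_0$ shows that $\hat\lambda$ lies in the fixed compact convex set $W=\{\mu\ge0:\mu\cdot(c-r(p_0))\le\omega\}$.

Apply Proposition A.1 to $\hat\lambda$, and let $\lambda=w_0+\delta\mathbf 1$. Define

$$a_j(p)=\max_{\mu\in W\cap W_j}\mu\cdot(r(p)-c).$$

Let $\tilde a$ be zero on $\{r\le c\}$ and infinite elsewhere. Each $a_j$ is finite, convex and lower semicontinuous, and $\tilde a\ge a_j$. By the minimax theorem, the corresponding gap in Theorem 4.1 is

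$$\hat L(\hat p^{\,c})-\max_{W\cap W_j}V.$$

It vanishes when $\hat\lambda\in W_j$, which has probability at least $2^{-k}$. On our event, each $W\cap W_j$ thus contains a point where $V\ge\hat L(\hat p^{\,c})-\epsilon'$. Some convex combination $\mu\ge0$ of these points satisfies $0\le\lambda-\mu\le2\delta\mathbf 1$. In particular $\lambda\ge0$. By concavity,

$$V(\lambda)\ge V(\mu)-2\delta\sum_m(c_m-\min_Cr_m)\ge\hat L(\hat p^{\,c})-\epsilon'-\omega/n,$$

provided that $\delta$ was chosen small enough. This choice depends on neither $S$ nor $t$. Finally, $\hat J_\lambda(\hat p^{\,c})-\min\hat J_\lambda\le\hat L(\hat p^{\,c})-V(\lambda)$.

For $k=1$, both arguments apply with $\delta=0$ and with $w_0$ any median. □

The two theorems have the following consequences in the population norm.

**Corollary 4.1** *Let $n\ge3$ and $t\ge1$, and define*

$$\bar\epsilon_k=\frac{2\epsilon(t+2k)}{c_l}+\frac{2M_H^2R^2(t+\ln n)}n.$$

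*Each of the following holds with probability at least $1-2e^{-t}$.*

*(i) For a pair $(\lambda,c)$ from Theorem 4.2, $E_x(\hat p^{\,c}-\hat p_\lambda)^2\le\bar\epsilon_k$.*

*(ii) Fix any $\lambda$ and any functional $F$ with $(F(p)-F(q))^2\le E_x(p-q)^2$. If $m$ is a median of $F(\hat p_\lambda)$, then $(F(\hat p_\lambda)-m)^2\le\bar\epsilon_1$.*

*If $r=\|\cdot\|_H^2$ and $\lambda n\ge c_lM_H^2(t+\ln n)$, the second term of $\bar\epsilon_1$ can be omitted in both statements.*

**Proof** Part (i) follows from Theorem 4.2 and Proposition A.2. For (ii), apply Theorem 4.1 to the sets $\{F\le m\}$ and $\{F\ge m\}$, with $s=\ln2$ and with $t+\ln2$ in place of $t$. By (4) and Proposition A.2, each set then contains a point $q$ with $E_x(q-\hat p_\lambda)^2\le\bar\epsilon_1$. For the last statement, use the strengthened form of (4). □

With $\lambda=0$, part (ii) applies to empirical risk minimization over an arbitrary bounded convex set, the estimator of Zhang (2005). One may take $F$ to be the $L_2$ distance to any target function, whether or not the target belongs to $H$.

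The logarithm cannot be removed for arbitrary minimizers, because of the coupon collector effect (compare Vaškevičius and Zhivotovskiy, 2023). Take the kernel of Section 3, the unit ball, $r=0$, $y=0$, and $x$ uniform on $\lceil2n/\ln n\rceil$ points. With probability tending to one, some point is unobserved. Its indicator and the zero function both minimize the empirical squared loss, and their squared population distance has order $\ln n/n$.

## 5 Examples

### 5.1 Kernel ridge regression

Let $\phi(u,y)=(u-y)^2$ with $|y|\le b$. Let $\hat p^{\,c}$ minimize $\hat L$ subject to $\|p\|_H^2\le c=A^2$, where $A>0$. Let $\tilde p_\lambda$ minimize $\hat L+\lambda\|\cdot\|_H^2$ over all of $H$. For $n\ge3$ and $t\ge1$, put

$$B=4M_HA+2b,\qquad\lambda_0=\frac1n\max\Big(M_H^2(t+\ln n),\ \frac{50B^2(t+2)}{A^2}\Big).$$

**Corollary 5.1** *Suppose that $A$ is a median of $\|\tilde p_\lambda\|_H$, or that $\lambda$ is a median of the Lagrange multiplier of the constraint. If $\lambda\ge\lambda_0$, then with probability at least $1-2e^{-t}$,*

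$$E_x(\hat p^{\,c}-\tilde p_\lambda)^2\le\frac{100B^2(t+2)}n.$$

*If the multiplier has a median below $\lambda_0$, then with the same probability $E_x(\hat p^{\,c}-\tilde p_{\lambda_0})^2\le4\lambda_0A^2$.*

**Proof** Let $C$ be the ball of radius $2A$. Then $M_HR\le B$, and so

$$\epsilon(t+2)<50B^2(t+2)/n\le\lambda_0A^2.$$

The restricted minimizer $\hat p_\lambda$ equals $\tilde p_\lambda$ when the latter lies in $C$, and has norm $2A$ otherwise. The restriction also leaves the multiplier unchanged. So $(\lambda,c)$ is a pair from Theorem 4.2. The strengthened form of (4) gives, for $h=\hat p^{\,c}-\hat p_\lambda$,

$$\hat Eh^2+\lambda\|h\|_H^2\le\epsilon(t+2)<\lambda A^2.$$

Thus $\|\hat p_\lambda\|_H<2A$, which forces $\hat p_\lambda=\tilde p_\lambda$. Proposition A.2 gives the first claim.

In the second case, (5) shows that $\|\hat p_{\lambda_0}\|_H\le A$ with probability at least $1/2$. With probability at least $1-e^{-t}$, Theorem 4.1 then provides $q$ with $\|q\|_H\le A$ and $\hat J_{\lambda_0}(q)<\min\hat J_{\lambda_0}+\lambda_0A^2$. As before, $\hat p_{\lambda_0}=\tilde p_{\lambda_0}$. Moreover,

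$$\hat J_{\lambda_0}(\hat p^{\,c})\le\hat L(q)+\lambda_0A^2\le\min\hat J_{\lambda_0}+2\lambda_0A^2.$$

The strengthened form of (4) and Proposition A.2 complete the proof. □

For smoothing splines of order $s$, the usual penalty and the minimax squared error both have order $n^{-2s/(2s+1)}$. If $A$ stays bounded above and away from zero, this penalty eventually exceeds $\lambda_0$. The constrained and penalized splines are then at squared distance $O(1/n)$ for every $s>1/2$.

### 5.2 Finite dimensional classes

Suppose that $\dim(H)=d$. Once $r$ is given, the estimators do not depend on the inner product, so we are free to choose it.

By treating the value of one fixed predictor as part of the label, we may assume that $0\in C$ and that $C-C$ spans $H$. John's theorem gives an inner product whose unit ball $\mathcal E$ satisfies $\mathcal E\subset C-C\subset\sqrt d\,\mathcal E$. Functions in $C-C$ are bounded by $B/c_l$. We may therefore take $M_H=B/c_l$ and $R=\sqrt d$, which gives

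$$\epsilon(t)=\frac{B^2}{c_ln}\Big[10t+23\log_2\!\Big(\frac{8c_u}{c_l}\Big)\sqrt{dt}\Big].$$

For one regularizer, the empirical squared distance between the estimators is $O(\sqrt d/n)$, compared with the learning rate $d/n$.

### 5.3 A matching lower bound

The next example shows that, for one regularizer, both the order $\sqrt d/n$ and the linear dependence on $R$ in Theorem 4.2 are necessary, in both directions. All its predictors are bounded by one, so uniform boundedness alone does not give a dimension-free result.

**Proposition 5.1** *For every sufficiently large $d$ and every $n\ge n_0(d)$, there is a least squares problem with identically distributed data, $k=1$, $\dim(H)=d+1$, $M_H=1$, $B=4$ and $R\le3\sqrt d$, with the following property. If $\lambda=1$ and $c$ is any feasible value, or if $c=0$ and $\lambda\ge0$ is arbitrary, then with probability at least $1/4$,*

$$\min\big\{\hat E(\hat p^{\,c}-\hat p_\lambda)^2,\ E_x(\hat p^{\,c}-\hat p_\lambda)^2\big\}\ge\frac{\sqrt d}{100\,n}.$$

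**Proof** Use the kernel of Section 3 on $\{0,1,\dots,d\}$. Each point $j\ge1$ has probability $1/n$, and $y=1$ always. Put $\alpha=\sqrt n\,d^{-1/4}$, $u=\alpha p_0$ and $v=(1-1/e)d$. Let

$$C=\{p:|u|\le\tfrac12,\ |p_j|\le1\text{ for }j\ge1\},\qquad r(p)=2p_0+\frac1n\Big[vu+\sum_{j=1}^d(p_j-u)_+\Big].$$

We let $n\to\infty$ with $d$ fixed. Uniformly on $C$,

$$\alpha r(p)=2u+o(1).\tag{13}$$

Let $N_j$ be the number of occurrences of $j$, and let $Z$ count the $j\ge1$ with $N_j>0$. We minimize $n\hat J_1$ over each $p_j$, $j\ge1$. If $N_j=0$, its contribution is zero. Otherwise the minimum is at $p_j=1-1/(2N_j)\ge u$, and its contribution is a constant minus $u$. Up to a constant, the remaining objective is

$$\frac{N_0}n\sqrt d\,u^2-\Big[Z-v-\frac{2(n-N_0)}\alpha\Big]u.$$

Here $n-N_0$ is bounded in probability, and $Z$ converges in law to a binomial variable with parameters $d$ and $1-1/e$. So the minimizer $\hat u_1$ is asymptotically the projection of $(Z-v)/(2\sqrt d)$ onto $[-\frac12,\frac12]$. For large $d$, this ratio is approximately centered normal with standard deviation $0.241$. Hence, for large $d$ and then large $n$, each of the events $\hat u_1>0.12$ and $\hat u_1<-0.12$ has probability at least $0.3$.

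When $N_0>0$, the empirical risk is strictly decreasing in $p_0$. The constrained minimizer therefore has $u=1/2$ or $r=c$. By (13), its value of $u$ is the deterministic number $\min(1/2,\alpha c/2)$ plus $o(1)$, uniformly in $c$. On one of the two events above, it differs from $\hat u_1$ by at least $0.11$.

For $c=0$, the constrained value of $u$ is $o(1)$. By (5) and (13), the penalized value is at least $\hat u_1-o(1)$ when $\lambda\le1$, and at most $\hat u_1+o(1)$ when $\lambda\ge1$. Again one of the two events gives a difference of at least $0.11$.

In either case, the point $0$ alone contributes at least $(1-o(1))\,0.11^2/\alpha^2$ to both squared distances, outside an event of vanishing probability. Since $\alpha^{-2}=\sqrt d/n$, the claim follows. □

## 6 Conclusion

We have shown that constrained and penalized kernel regression, with suitably paired sample-independent parameters, agree at the parametric rate on the sample. In the population norm they agree at this rate up to a logarithm, which disappears for ridge regression at the usual penalties. Effective dimension is needed to bound the size of the error. It is not needed to bound the difference between the two methods, or the fluctuation of any Lipschitz functional of the estimator.

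The pairing depends on the distribution, so the result compares two families of estimators and is not a tuning rule. For general regularizers we need a bounded ambient set, and Proposition 5.1 shows that its diameter must enter the bound. We do not know whether the factor $\log_2(8c_u/c_l)$ is necessary, or whether the second term of the bound has the right dependence on $k$.

## A Auxiliary results

The first result is a multivariate substitute for the median. It uses the partition theorem of Yao and Yao (1985), in the following form proved by Lehec (2009). If a probability measure on $\mathbb R^k$ gives no mass to hyperplanes, then there are $2^k$ closed convex cones with a common apex, each of mass $2^{-k}$, such that every closed half-space containing the apex contains one of the cones.

**Proposition A.1** *Let $w$ be a random vector in $\mathbb R^k$, and let $\delta>0$. There are a point $w_0$ and closed convex sets $W_1,\dots,W_{2^k}$ such that $P(w\in W_j)\ge2^{-k}$ for each $j$, and any points $w_j\in W_j$, one from each set, have a convex combination within $\delta$ of $w_0$ in the maximum norm. For $k=1$, this holds with $\delta=0$ and with $w_0$ any median.*

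**Proof** For $k=1$, use the two closed half-lines at $w_0$. In general, apply the partition theorem to $w+\xi$, where $\xi$ is independent and uniform on $[-\delta,\delta]^k$. Let $w_0$ be the apex, and let $W_j$ be the $j$-th cone plus $[-\delta,\delta]^k$. The probability bound follows.

Given $w_j\in W_j$, choose $w_j'$ in the $j$-th cone within $\delta$ of $w_j$. The convex hull of the $w_j'$ contains $w_0$. Otherwise some closed half-space would contain $w_0$ and none of these points, although it contains one of the cones. The same convex weights work for the $w_j$. □

The second result is a standard comparison of norms. We include a proof, using the device of Hsu et al. (2012) to avoid a dimension factor.

**Proposition A.2** *Let $n\ge3$ and $t\ge1$. With probability at least $1-e^{-t}$, every $h\in H$ satisfies*

$$E_xh^2\le2\Big[\hat Eh^2+\frac{M_H^2(t+\ln n)}n\|h\|_H^2\Big].$$

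**Proof** By passing to an increasing sequence of subspaces with dense union, we may assume that $H$ is finite dimensional. Let $Y_i=\psi_{x_i}\psi_{x_i}^T/M_H^2$, $\theta=1-1/e$ and $Z=\sum_i(\theta EY_i-Y_i)$. Since $0\preceq Y_i\preceq I$, we have $\ln Ee^{-Y_i}\preceq-\theta EY_i$.

For a fixed self-adjoint matrix $D$ and a random one $X$, it is known that $E\operatorname{tr}e^{D+X}\le\operatorname{tr}e^{D+\ln Ee^X}$ (Tropp, 2012, Corollary 3.3). Applying this $n$ times gives $E\operatorname{tr}e^Z\le\operatorname{tr}I$. Therefore

$$E\operatorname{tr}(e^Z-I-Z)\le-E\operatorname{tr}Z\le n/e.$$

Let $u=t+\ln n\ge2$, so that $e^u-1-u\ge e^{u-1}$. Markov's inequality gives $P(\lambda_{\max}(Z)>u)\le ne^{-u}=e^{-t}$. On the complementary event $h^TZh\le u\|h\|_H^2$ for all $h$, and the claim follows from $\theta\ge1/2$. □
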